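\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\TT{\mathcal{T}}
\def\PP{\mathcal{P}}
\def\ee{\bm{e}}
\def\npos{n_{\rm pos}}
\def\nsol{n_{\rm sol}}

\title{The Differential Neural Tangent Kernel and Its Critical Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Differential Neural Tangent Kernel (DNTK) governs the training of physics-informed neural networks, and it is known to be positive definite at infinite width. We determine the width at which positivity sets in. Consider any $N$ linearly independent linear constraints given by compactly supported distributions; coupled systems, any number of differential operators at one point, weak forms and nonlocal terms are all allowed. In fixed dimension and at depth $L\ge3$, width $(1+o(1))\sqrt{N/(L-2)}$ makes the DNTK positive definite almost surely. This is optimal, since the network then has $(1+o(1))N$ parameters. The result holds for tanh, sigmoid, softplus, SiLU, GELU and all non-polynomial entire activations. For the first five, the same asymptotic width also suffices to satisfy the constraints exactly for every right-hand side. When the dimension is unrestricted, counting parameters gives the wrong answer: at fixed depth the critical width is of exact order $N^{2/3}$. The proofs rest on an interpolation theorem for generic sumsets.
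\end{abstract}

\maketitle

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} replaces a partial differential equation (PDE) by finitely many constraints on a neural network (NN) and minimizes the sum of the squared residuals. Under gradient flow, the residuals are driven by the Gram matrix of their parameter gradients, the analogue for PDEs of the neural tangent kernel (NTK) \cite{Jacot}. Convergence proofs in the kernel regime begin by showing that this matrix is positive definite.

At infinite width this step is well understood. For regression, a sharp result is given in \cite{Carvalho}. For two-layer PINNs, particular operators were treated in \cite{Gao,ZhaoLuo}. Jin and Wu \cite{JinWu} introduced the Differential Neural Tangent Kernel (DNTK) and proved its positivity at every depth, for arbitrary linear differential operators at distinct points. They also suggested that depth favors positivity, and later bounded the extreme eigenvalues for a two-layer model of the Poisson equation \cite{JinWu2}. Lyu \cite{Lyu} admitted coupled systems, repeated points, weak forms and nonlocal constraints, and showed that the two-layer limit kernel is positive definite exactly when the constraints are linearly independent.

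Networks in use have finite width, often far below the number $N$ of constraints. The only evident obstruction to positivity is that the number $P$ of parameters must be at least $N$. For a network of depth $L\ge3$ and width $n$, this means roughly $n\ge\sqrt{N/(L-2)}$. The results above do not reach this range. They pass to finite width by concentration, at a cost that grows with the inverse of the smallest eigenvalue of the limit kernel. For regression, much smaller networks are known to suffice when the data are random or generic \cite{Montanari,Bombari,MT,Madden}. But the constraints of a PINN are not generic: they involve prescribed operators, several of which act at the same point, and the points lie on grids and boundaries.

In this work, we show that in fixed dimension the parameter count is asymptotically the only obstruction, whatever the constraints are. Specifically, we prove the following.
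\begin{itemize}
\item[(i)] For any $N$ independent linear constraints, the DNTK is almost surely positive definite at width $(1+o(1))\sqrt{N/(L-2)}$. For collocation of a given PDE system, the excess over $\sqrt{N/(L-2)}$ is an explicit constant (Theorems \ref{T:pos} and \ref{T:crit}).
\item[(ii)] At the same asymptotic width, the constraints can be satisfied exactly for every right-hand side (Theorem \ref{T:crit}).
\item[(iii)] Uniformly over all dimensions, the critical width is of order $N^{2/3}$ instead. The lower bound is caused by third derivatives at a single point (Theorem \ref{T:dim}).
\end{itemize}
Positivity extends to nonlinear PDEs and persists at all iterates of gradient descent (Corollary \ref{C:nonlinear}). The strategy is to degenerate the network until its parameter derivatives become exponentials $e^{(u+u')\cdot x}$, where $u$ and $u'$ are frequencies attached to neurons in consecutive layers. Positivity then becomes a problem of polynomial interpolation on a sumset, which we solve one neuron at a time.

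Section \ref{S:main} contains the setting and the main results, and compares them with earlier work. Section \ref{S:sum} presents the interpolation theorem, and Section \ref{S:deep} connects it with deep NNs. Section \ref{S:disc} lists what remains open. All proofs are given in the appendices. We write $[n]=\{1,\ldots,n\}$ and $\N=\{0,1,\ldots\}$, and denote the standard bases of $\R^d$ and $\R^m$ by $(e_i)$ and $(\ee_q)$.

\section{The DNTK at finite width}\label{S:main}

\subsection{Preliminary}

Let $L\ge3$, $d_0=d$ and $d_L=m$. We consider the fully connected NN $f=f^{(L)}:\R^d\to\R^m$ given by
\begin{equation}\label{E:NN}
f^{(1)}=W^{(1)}x+b^{(1)},\qquad f^{(\ell+1)}=W^{(\ell+1)}\sigma(f^{(\ell)})+b^{(\ell+1)},\quad \ell\in[L-1],
\end{equation}
with $W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and $b^{(\ell)}\in\R^{d_\ell}$. The parameter vector $\theta$ has $P=\sum_{\ell=1}^Ld_\ell(d_{\ell-1}+1)$ entries. The NN has \emph{width} $n$ if $d_1=\cdots=d_{L-1}=n$. The scaling factors used in \cite{JinWu}, with a positive bias weight, only rescale the parameters and affect none of the results below.

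A \emph{constraint} is a continuous linear functional $T$ on $C^\infty(\R^d;\R^m)$, that is, a compactly supported distribution. It is \emph{pointwise of order at most $k$} if it is a finite sum of terms $c\cdot\partial^\alpha\varphi(x)$ with $c\in\R^m$, $x\in\R^d$ and $|\alpha|\le k$. Pointwise constraints include the operator-marked points of \cite{JinWu}, the equations of a coupled system and periodic boundary conditions. General constraints also include residuals integrated against test functions on a bounded domain, and integral operators on such a domain.

\begin{definition}
Given constraints $T_1,\ldots,T_N$, let $\Phi(\theta)=(T_jf(\cdot\,;\theta))_{j\in[N]}$. The \textbf{DNTK matrix} is
\[
\Theta(\theta)=D\Phi(\theta)D\Phi(\theta)^\top=\big[\langle\nabla_\theta T_if,\nabla_\theta T_jf\rangle\big]_{i,j\in[N]}.
\]
The NN is \textbf{positive} for these constraints if $\Theta(\theta)$ is positive definite for almost every $\theta\in\R^P$.
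\end{definition}

Thus a positive NN has a positive definite DNTK with probability one under any initialization with a density. If $\sigma$ is real analytic, so is $\det\Theta$, and positivity holds as soon as $D\Phi(\theta)$ has rank $N$ for one $\theta$. In particular, it is preserved when neurons are added to a layer. Linear independence of the constraints is clearly necessary.

We require that the activation resemble an exponential somewhere.

\begin{assumption}\label{A:act}
The function $\sigma:\R\to\R$ extends holomorphically to a connected open set $U\supset\R$. There are $b_j\in U$ with $\sigma'(b_j)\ne0$, and $\delta_j\in\C\setminus\{0\}$, such that for every compact set $E\subset\C$ we have $b_j+\delta_jE\subset U$ for large $j$, and
\begin{equation}\label{E:exp}
\sigma'(b_j+\delta_jt)/\sigma'(b_j)\longrightarrow e^t\quad\text{uniformly for }t\in E.
\end{equation}
\end{assumption}

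We say that the assumption holds \emph{in real form} if $b_j$ and $\delta_j$ can be taken real.

\begin{remark}
The real form holds with $b_j=-j$ for tanh ($\delta_j=1/2$), for sigmoid, softplus, SiLU and Mish ($\delta_j=1$), for GELU ($\delta_j=1/j$), and for erf and $e^{-z^2}$ ($\delta_j=1/(2j)$). In each case $U$ can be the union of the left half-plane and a thin strip around $\R$. For the sine, take $b_j=-\mathrm{i}j$ and $\delta_j=-\mathrm{i}$.

In fact every non-polynomial entire $\sigma$ satisfies Assumption \ref{A:act}. Let $z_r$ maximize $|\sigma'|$ on $|z|=r$, and let $\nu_r\to\infty$ be the central index of $\sigma'$. The Wiman--Valiron theorem \cite{Hayman} gives $\sigma'(z)=(1+o(1))(z/z_r)^{\nu_r}\sigma'(z_r)$ uniformly for $|z-z_r|\le r\nu_r^{-3/4}$, as $r\to\infty$ outside a set of finite logarithmic measure. So one may take $b=z_r$ and $\delta=z_r/\nu_r$.
\end{remark}

\subsection{Motivation of the critical width}

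Let $y\in\R^N$ collect the source terms and the boundary data. Along the gradient flow of the loss $\frac12|\Phi(\theta)-y|^2$, the residual satisfies
\[
\frac{\rm d}{{\rm d}t}\big(\Phi(\theta_t)-y\big)=-\Theta(\theta_t)\big(\Phi(\theta_t)-y\big).
\]
Wherever $\Theta$ is positive definite, a stationary point has zero loss, and the Gauss--Newton step solves the linearized equations exactly. If $\Theta$ is singular for all $\theta$, then by Sard's theorem the equation $\Phi(\theta)=y$ has no solution for almost every $y$. This leads to two thresholds.

\begin{definition}
Fix $N,d,m$ and $L$. The \textbf{critical width} $\npos$ is the least $n$ such that the NN of width $n$ is positive for every family of at most $N$ linearly independent constraints. The \textbf{solving width} $\nsol$ is the least $n$ such that, for every such family and every $y$, there is a $\theta$ with $\Phi(\theta)=y$ and $\Theta(\theta)$ positive definite.
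\end{definition}

\subsection{Main results}

We set $k=\infty$ for general constraints, while a finite $k$ means that all constraints are pointwise of order at most $k$. For an integer $n\ge1$, let
\begin{equation}\label{E:g}
g(n)=\left\lceil\max\left\{\frac n{d+1},\ \ n-2d\,n^{1-1/d},\ \ n+1-\binom{k+d-1}{k}\right\}\right\rceil,
\end{equation}
where the last entry is omitted if $k=\infty$. Then $1\le g(n)\le n$ and $g(n)/n\to1$. The first theorem says that a neuron with $n$ inputs accounts for $g(n)$ constraints.

\begin{theorem}\label{T:pos}
Let $\sigma$ satisfy Assumption \ref{A:act}, and suppose that $n_\ell:=d_\ell-d-2m+1\ge1$ for $\ell\in[L-1]$. Then the NN \eqref{E:NN} is positive for any $N$ linearly independent constraints with
\begin{equation}\label{E:count}
N\le\sum_{\ell=2}^{L-1}n_\ell\,g(n_{\ell-1}).
\end{equation}
\end{theorem}

For example, consider $N=10^6$ collocation equations for the time-dependent Stokes system in three space dimensions, so that $d=m=4$ and $k=2$. With five hidden layers, width $516$ suffices for every placement of the points, whereas width $498$ has fewer than $N$ parameters. In the setting of \cite[Theorem 2]{JinWu}, the bound depends neither on the dimension nor on the operators.

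\begin{corollary}\label{C:marked}
Let $\sigma$ satisfy Assumption \ref{A:act} and $m=1$. Let $T_j\varphi=(\mathcal A_j\varphi)(x_j)$, where the points $x_j$ are distinct and the linear differential operator $\mathcal A_j$ has a nonzero coefficient at $x_j$. Then the NN is positive at every width $n\ge2+\sqrt{N/(L-2)}$.
\end{corollary}

The next theorem identifies both thresholds in fixed dimension.

\begin{theorem}\label{T:crit}
Let $\sigma$ satisfy Assumption \ref{A:act} and let $s=\sqrt{N/(L-2)}\ge1$. There is a constant $C$, depending only on $d$ and $m$, such that
\[
s-d-m\le\npos\le s+Cs^{1-1/d}\qquad\text{and}\qquad\npos\le\nsol\le2\npos.
\]
If Assumption \ref{A:act} holds in real form, then $\nsol\le s+Cs^{1-1/(2d)}$.
\end{theorem}

Hence $(1+o(1))N$ parameters are necessary and sufficient as $s\to\infty$. The theorem also quantifies the effect of depth suggested in \cite{JinWu}. A two-layer NN needs width at least $(N-m)/(d+m+1)$ by counting parameters. A third layer lowers this to about $\sqrt N$, and further layers divide it by $\sqrt{L-2}$.

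The dependence on the dimension cannot be removed.

\begin{theorem}\label{T:dim}
Let $\sigma$ satisfy Assumption \ref{A:act} and $m=1$. For all $N\ge1$ and $L\ge3$,
\[
\frac{N^{2/3}}{11(L-1)}\le\sup_{d\ge1}\ \npos\le7N^{2/3}.
\]
\end{theorem}

So at fixed depth and constant width, the worst case over all dimensions takes on the order of $N^{4/3}$ parameters.

\subsection{Comparison with existing results}

The classes of constraints studied here follow \cite{JinWu,Lyu}. In particular, Property (LI) in \cite{JinWu} states that any finite collection of distinct partial derivatives of the infinite-width NN, at one or several points, is non-degenerate. Theorem \ref{T:pos} is a counterpart for the tangent kernel of an NN of nearly minimal size.

The closest results at small width concern function values. Montanari and Zhong \cite{Montanari} and Bombari, Amani and Mondelli \cite{Bombari} bound the smallest eigenvalue of the NTK for random high-dimensional data, when $P$ exceeds $N$ by logarithmic factors. Madden and Thrampoulidis \cite{MT} study the generic rank of the Jacobian of a two-layer NN. Madden \cite{Madden} shows that on the order of $\sqrt N$ neurons suffice at generic points for a deeper NN, using one hidden weight matrix. Both papers deduce exact interpolation at the cost of a factor of two. An earlier construction for deep sigmoid NNs is sketched in \cite{Yamasaki}. Grohs and Tr\"odler \cite{Grohs} characterize when the parameter derivatives of a deep tanh NN are linearly independent functions, which settles positivity for function values at generic points; see \cite{Conservation} for related results on other activations. These works do not treat prescribed differential or integral constraints, and Theorem \ref{T:dim} shows that such constraints can behave differently.

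Several ingredients of the proofs are borrowed. Neurons that imitate the identity are used as in \cite{Kidger}, and the bound $\nsol\le2\npos$ is the doubling argument of \cite{MT}. Passing to lowest-order terms goes back to \cite{deBoorRon}, and the reduction to Borel-fixed subspaces is familiar from generic initial ideals \cite[Section 15.9]{Eisenbud}. Assigning monomials to summands by a degeneration is in the spirit of \cite{Draisma}, and obtaining $n^2$ functions as products of two families of size $n$ recalls \cite{PS}.

\section{Interpolation on sumsets}\label{S:sum}

This section involves no NNs; the proofs are in Appendix \ref{S:A}. We split $\xi=(\xi_1,\xi')$ and $\alpha=(\alpha_1,\alpha')$. Let $\PP_k$ be the space of complex polynomials in $\xi\in\C^d$ of degree at most $k$ in $\xi'$, so that $\PP_\infty$ contains all polynomials. A set of points \emph{separates} a space of functions if no nonzero element of the space vanishes on it.

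\begin{definition}
Let $u=(u_1,\ldots,u_r)$ be variables in $\C^d$, called \emph{free vectors}. A \textbf{configuration} $X=X(u)$ is a finite set of sums of free vectors. It is \textbf{$N$-unisolvent} if every subspace of $\PP_k$ of dimension at most $N$ is separated by $X(u)$ for some $u$.
\end{definition}

Separation means that some minor of an evaluation matrix is nonzero, so it then holds on a nonempty Zariski open set of $u$. Configurations commute with linear maps: $X(Au_1,\ldots,Au_r)=AX(u)$. The empty configuration is $0$-unisolvent. A set of $n$ distinct free vectors is $n$-unisolvent, since each point can be chosen to lower the dimension by one.

The main tool states that a translate of a configuration, which brings only $d$ new degrees of freedom, imposes almost as many new conditions as an independent copy would.

\begin{theorem}\label{T:sum}
Let $X$ be $N$-unisolvent and let $Y$ be $n$-unisolvent, with $n\ge1$. The two may share free vectors. If the free vector $p$ occurs in neither, then $X\cup(p+Y)$ is $(N+g(n))$-unisolvent.
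\end{theorem}

For instance, the sumset of two sets of $n$ free vectors is $ng(n)$-unisolvent. The proof reduces the statement to spaces spanned by monomials $\xi^\alpha$, $\alpha\in K$, where $K$ is \emph{stable}:
\[
\alpha\in K,\ \alpha_i>0\quad\Longrightarrow\quad\alpha-e_i+e_1\in K.
\]
It then sends $p$ to infinity along the first axis and applies the following lemma. It is essential that the set $K^*$ does not depend on $H$, because this is what allows $X$ and $Y$ to share free vectors.

\begin{lemma}\label{L:iso}
Let $K\subset\N^d$ be finite and stable, with $|K|>n\ge1$ and $|\alpha'|\le k$ for $\alpha\in K$. There are sets $K^*\subset K$ and $B\subset\{\beta\in\N^d:|\beta'|\le k\}$ with $g(n)\le|K^*|=|B|\le n$ and the following property. Let $H$ be any linear space of power series in $x$ whose coefficients indexed by $B$ can be prescribed arbitrarily. Then for each $y\in\C^{K^*}$ and all large $R$, there is $h_R\in H$ such that the coefficients of $e^{Rx_1}h_R$ equal $y$ on $K^*$ and are $O(1/R)$ on $K\setminus K^*$.
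\end{lemma}

The Laplace transform takes us from polynomials to constraints.

\begin{proposition}\label{P:lap}
{\rm(i)} Let $X$ be $N$-unisolvent and let $V$ be a space of entire functions on $\C^d$ with $\dim V\le N$. If $k<\infty$, suppose that the elements of $V$ are finite sums $\sum_i\pi_i(\xi)e^{x_i\cdot\xi}$, with $x_i\in\R^d$ and polynomials $\pi_i$ of degree at most $k$. Then $X(u)$ separates $V$ for almost every real $u$.

{\rm(ii)} Let $\TT$ be the span of $N$ linearly independent constraints. There are integers $N_q\ge0$ with $N_1+\cdots+N_m=N$ such that the following holds. If $X_q$ is $N_q$-unisolvent for each $q\in[m]$, then for almost every real $u$, no nonzero $T\in\TT$ annihilates all the functions $e^{\xi\cdot x}\ee_q$ with $q\in[m]$ and $\xi\in X_q(u)$.
\end{proposition}

\section{DNTK for deep NNs of finite width}\label{S:deep}

We now relate sumsets to NNs. The proofs, and those of the main results, are in Appendix \ref{S:B}. Let $\mathcal S$ be the set of limits in $C^\infty_{\rm loc}(\R)$ of functions $t\mapsto c\,\sigma(b+\delta t)+c'$ with real $b,c,c',\delta$. It contains $\sigma$, and it contains the identity, as a limit of difference quotients. Integrating \eqref{E:exp} gives
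\begin{equation}\label{E:exp2}
1+\frac{\sigma(b_j+\delta_jt)-\sigma(b_j)}{\delta_j\sigma'(b_j)}\longrightarrow e^t\quad\text{locally uniformly on }\C.
\end{equation}
Hence $\mathcal S$ contains the exponential if Assumption \ref{A:act} holds in real form.

\begin{lemma}\label{L:emu}
Let $F(x;w)$ be an NN with the layer sizes of \eqref{E:NN}, in which each hidden neuron has its own activation from $\mathcal S$, and the weights and biases depend smoothly on a vector $w$. Then there are smooth maps $\theta_j$ such that $f(x;\theta_j(w))\to F(x;w)$ in $C^\infty_{\rm loc}$, jointly in $(x,w)$.
\end{lemma}

With identity neurons, the input can be passed to every layer, and the neurons of all layers can be added to the output. The other weights between consecutive layers can then be set to zero, and the derivatives with respect to them are products of two ridge functions. This gives the following criterion.

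\begin{proposition}\label{P:transfer}
Let $\sigma$ satisfy Assumption \ref{A:act}, and let $\TT$ be the span of $N$ linearly independent constraints. For $\ell\in[L-1]$ and $i\in[r_\ell]$, let $u_{\ell,i}\in\R^d$ and $q_{\ell,i}\in[m]$. Suppose that the vectors $u_{\ell,i}$ with $\ell\ge2$ lie in a subspace $S$ of dimension $v$, and that no nonzero $T\in\TT$ annihilates all the functions
\begin{equation}\label{E:exps}
x_a\,e^{u_{1,i}\cdot x}\,\ee_{q_{1,i}}\quad(a\in[d]),\qquad e^{(u_{\ell,i}+u_{\ell-1,i'})\cdot x}\,\ee_{q_{\ell,i}}\quad(\ell\ge2).
\end{equation}
If $d_\ell\ge r_\ell+v+m$ for all $\ell\in[L-1]$, then the NN is positive.
\end{proposition}

To solve the constraints exactly, it suffices to find a \emph{regular zero}: a $\theta$ with $\Phi(\theta)=0$ at which $D\Phi(\theta)$ has rank $N$. Cancelling each neuron by a copy of itself would double the width. Instead, we choose the frequencies within a layer to form a sumset themselves. The sum of $t^2$ exponentials then factors into two sums of $t$ terms, and $O(t)$ neurons cancel it. Theorem \ref{T:sum} shows that this restriction on the frequencies costs asymptotically nothing.

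The obstruction in high dimension is the following.

\begin{proposition}\label{P:cubic}
Let $\sigma$ be smooth and $m=1$, and let the constraints be the $\binom{d+2}3$ third-order partial derivatives at the origin. Then $\operatorname{rank}\Theta(\theta)\le2(d+1)(d_1+\cdots+d_{L-1})$ for every $\theta$.
\end{proposition}

Finally, positivity carries over to nonlinear equations and to the training process.

\begin{corollary}\label{C:nonlinear}
Let $Q\subset\R^d$ be a closed ball, and let $\mathcal R:C^r(Q;\R^m)\to\R^N$ be continuously differentiable, with $\Psi(\theta)=\mathcal R(f(\cdot\,;\theta))$ real analytic. Suppose that, at some constant function $c$, the $N$ components of $D\mathcal R(c)$ satisfy the hypotheses of Theorem \ref{T:pos}. Then $D\Psi D\Psi^\top$ is positive definite for almost every $\theta$. Moreover, for all but at most $P$ step sizes and almost every initialization, it is positive definite at every iterate of gradient descent on $\frac12|\Psi|^2$.
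\end{corollary}

The Navier--Stokes system linearizes at $c=0$ to the Stokes system, so the example after Theorem \ref{T:pos} applies to it as well.

\section{Discussions}\label{S:disc}

In fixed dimension, an NN with at least two hidden layers of equal width has a positive definite DNTK almost as soon as it has enough parameters. Under the real form of Assumption \ref{A:act}, it can then also attain zero loss for all data. Neither the operators nor the way they are discretized affect the leading term. In high dimension, many derivatives at one point create a second obstruction, which raises the critical width to order $N^{2/3}$.

The results give no lower bound on the smallest eigenvalue or upper bound on the size of the solving weights, and they do not show that gradient descent converges at the critical width. This is the main question left open. We do not know the true second-order terms in Theorem \ref{T:crit}, or the critical width at intermediate dimensions. Assumption \ref{A:act} excludes rational activations, the arctangent and powers of the ReLU, and initializations with biases fixed to zero are not covered.

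\appendix

\section{Proofs for Section \ref{S:sum}}\label{S:A}

\subsection{Proof of Lemma \ref{L:iso}}

\emph{Step 1: the sets $B$ and $K^*$.} For $\alpha'\in\N^{d-1}$, list the fiber $K_{\alpha'}=\{a:(a,\alpha')\in K\}$ as $a_0(\alpha')>a_1(\alpha')>\cdots$. Define
\[
D=\{(j,\alpha'):0\le j<|K_{\alpha'}|\},\qquad\mu(j,\alpha')=a_j(\alpha')-j.
\]
We claim that
\begin{equation}\label{E:mono}
\beta\in D,\ \beta_i>0\quad\Longrightarrow\quad\beta-e_i\in D\ \text{ and }\ \mu(\beta-e_i)>\mu(\beta).
\end{equation}
This is clear for $i=1$. For $i\ge2$, stability shows that the fiber over $(\beta-e_i)'$ contains $K_{\beta'}+1$. So it has at least as many elements as $K_{\beta'}$, and its element with index $j$ is at least $a_j(\beta')+1$.

Since $|D|=|K|>n$, there is a largest integer $\tau$ with $|\{\mu\ge\tau\}|>n$. Put
\[
B=\{\beta\in D:\mu(\beta)>\tau\},\qquad A=\{\beta\in D:\mu(\beta)=\tau\},\qquad K^*=\{(a_j(\alpha'),\alpha'):(j,\alpha')\in B\}.
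\]
Then $|K^*|=|B|\le n$ and $|B|\ge n+1-|A|$.

\emph{Step 2: the size of $A$.} By \eqref{E:mono}, every point of $\N^d$ strictly below an element of $A$, in the componentwise order, belongs to $B$. In particular, $A$ meets each line parallel to a coordinate axis at most once. We derive three bounds.

First, $0$ is the unique maximizer of $\mu$ and $|A\cup B|\ge2$, so $0\notin A$. Each element of $A$ therefore equals $\beta+e_i$ for some $\beta\in B$, and $|A|\le d|B|$.

Second, $A$ has at most one element over each $\alpha'$. So $|A|\le\binom{k+d-1}k$ if $k<\infty$.

Third, fix $i$. The segments $\{\beta-e_i,\ldots,\beta-\beta_ie_i\}$, $\beta\in A$, are disjoint subsets of $B$, so $\sum_{\beta\in A}\beta_i\le n$. Let $t=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$. At most $n/t$ elements of $A$ have $\beta_i\ge t$, and at most $t^{d-1}$ have $\beta_2,\ldots,\beta_d<t$. Hence
\[
|A|\le t^{d-1}+(d-1)n/t\le2d\,n^{1-1/d}.
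\]
Inserting the three bounds into $|B|\ge n+1-|A|$ gives $|B|\ge g(n)$.

\emph{Step 3: the series $h_R$.} Choose a linear map $c\mapsto h(c)$ from $\C^B$ to $H$ such that $h(c)$ has coefficients $c$ on $B$. For each $\alpha'$, let $s=s(\alpha')$ be the number of elements of $B$ over $\alpha'$; these are the pairs $(j,\alpha')$ with $j<s$. We use the convention $1/i!=0$ for $i<0$. For $(a,\alpha')\in K$ and $R\ge1$, the coefficient of $e^{Rx_1}h(c)$ at $(a,\alpha')$ is
\begin{equation}\label{E:coef}
\sum_{j<s}\frac{R^{a-j}}{(a-j)!}\,c_{j,\alpha'}+E_{a,\alpha'}(c),\qquad|E_{a,\alpha'}(c)|\le CR^{a-s}|c|.
\end{equation}
Here $E_{a,\alpha'}$ is linear and collects the coefficients of $h(c)$ with $s\le j\le a$, and $C$ does not depend on $R$.

Write $a_i=a_i(\alpha')$. The matrix $[1/(a_i-j)!]_{0\le i,j<s}$ is invertible by Vandermonde's formula, because $a!/(a-j)!$ is a monic polynomial of degree $j$ in $a\in\N$. Let $\Gamma=\Gamma(\alpha')$ be its inverse. The requirement that \eqref{E:coef} equal $y$ on $K^*$ is equivalent to
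\begin{equation}\label{E:fix}
c_{j,\alpha'}=\sum_{i<s}\Gamma_{ji}R^{j-a_i}y_{a_i,\alpha'}-\sum_{i<s}\Gamma_{ji}R^{j-a_i}E_{a_i,\alpha'}(c),\qquad(j,\alpha')\in B.
\end{equation}
The first sum is $O(R^{j-a_{s-1}})$. This is $O(R^{-\tau-1})$, since $j-a_{s-1}\le-\mu(s-1,\alpha')\le-\tau-1$. The second sum is linear in $c$, with norm $O(R^{j-s})=O(1/R)$. For large $R$, the system \eqref{E:fix} thus has a unique solution, and $|c|=O(R^{-\tau-1})$. Substituting this bound back into \eqref{E:fix} yields
\[
c_{j,\alpha'}=O\big(R^{j-a_{s-1}}+R^{j-s-\tau-1}\big).
\]
Now let $(a,\alpha')\in K\setminus K^*$. Then $a\le a_s$, so $a-s\le\mu(s,\alpha')\le\tau$, and $a<a_{s-1}$ if $s\ge1$. Therefore \eqref{E:coef} is $O(R^{a-a_{s-1}}+R^{a-s-\tau-1})=O(1/R)$, the first term being absent if $s=0$. We take $h_R=h(c)$. \qed

\subsection{Proof of Theorem \ref{T:sum}}

We use Borel's fixed point theorem \cite[Theorem 10.4]{Borel}: a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

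Let $X'=X\cup(p+Y)$. Suppose that some subspace of $\PP_k$ of dimension $N'\le N+g(n)$ is not separated by $X'$ for any value of the free vectors. It lies in the finite-dimensional space $\PP_{k,M}$ of elements of $\PP_k$ of total degree at most some $M$. Let $Z$ be the set of all $N'$-dimensional subspaces of $\PP_{k,M}$ that are never separated by $X'$. It is a nonempty closed subvariety of the Grassmannian, because for each value of the free vectors the failure of separation is given by the vanishing of minors.

Let $G$ be the group of substitutions $\xi_1\mapsto t_1\xi_1$ and $\xi_i\mapsto t_i\xi_i+s_i\xi_1$ for $i\ge2$, with all $t_i\ne0$. It is connected and solvable, and it preserves $\PP_{k,M}$. It also preserves $Z$, since $X'$ commutes with linear maps. Hence $Z$ contains a $G$-invariant subspace $V$. Invariance under diagonal substitutions shows that $V=\operatorname{span}\{\xi^\alpha:\alpha\in K\}$ for some set $K$. Differentiating in $s_i$ shows that $V$ is invariant under $\xi_1\partial/\partial\xi_i$, so $K$ is stable.

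If $|K|\le n$, then $Y$ separates $V$ for some value of the free vectors, and $p=0$ gives a contradiction. Otherwise, take $K^*$ and $B$ from Lemma \ref{L:iso}. The Taylor coefficients of $e^{\xi\cdot x}$ are $\xi^\alpha/\alpha!$. Thus a set of points separates $\operatorname{span}\{\xi^\alpha:\alpha\in J\}$ exactly when the coefficient vectors of the corresponding exponentials span $\C^J$. We have $|K\setminus K^*|\le N$ and $|B|\le n$, and two nonempty Zariski open sets intersect. So we can fix the free vectors other than $p$ such that the exponentials from $X$ span $\C^{K\setminus K^*}$ and those from $Y$ span $\C^B$.

Apply Lemma \ref{L:iso} to $H=\operatorname{span}\{e^{\xi\cdot x}:\xi\in Y\}$, and set $p=Re_1$. The exponentials from $p+Y$ span $e^{Rx_1}H$. In $\C^K$ they provide vectors that converge, as $R\to\infty$, to the unit vectors indexed by $K^*$. These unit vectors and the fixed vectors from $X$ together span $\C^K$. Spanning is an open condition, so $X'$ separates $V$ for large $R$. This contradicts $V\in Z$. \qed

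\subsection{Proof of Proposition \ref{P:lap}}

(i) Fix a vector $\omega$ of positive integers. For $0\ne F\in V$, let $o(F)$ be the least value of $\omega\cdot\alpha$ among the Taylor terms of $F$, and let $F_\downarrow$ be the sum of the terms attaining it. Choose a basis $(F_i)$ of $V$ adapted to the filtration by $o$. Then the polynomials $F_{i\downarrow}$ are linearly independent.

We choose $\omega$ so that they belong to $\PP_k$. If $k=\infty$, any $\omega$ will do. If $k<\infty$, only finitely many distinct points $x_i$ occur in $V$. After a linear substitution in $\xi$, which does not affect the claim, we may assume that their first coordinates $x_{i,1}$ are distinct. Let $0\ne F=\sum_i\pi_ie^{x_i\cdot\xi}$, let $\rho\le k$ be the least degree in $\xi'$ of a term of any $\pi_i$, and let $\pi_{i,\rho}$ be the part of $\pi_i$ of that degree. The part of $F$ of degree $\rho$ in $\xi'$ is $\sum_i\pi_{i,\rho}(\xi)e^{x_{i,1}\xi_1}$, which is nonzero. So the Taylor coefficients with $|\alpha'|\le k$ determine the elements of $V$. As $\dim V<\infty$, those with $|\alpha'|\le k$ and $\alpha_1<M$ already do so for some $M$. With $\omega=(1,M,\ldots,M)$, we get $o(F)<(k+1)M$ and hence $F_\downarrow\in\PP_k$.

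Now choose $u$ such that $X(u)$ separates the span of the $F_{i\downarrow}$. Let $A_\epsilon=\operatorname{diag}(\epsilon^{\omega_1},\ldots,\epsilon^{\omega_d})$. Since $\epsilon^{-o(F_i)}F_i(A_\epsilon\xi)\to F_{i\downarrow}(\xi)$, the set $A_\epsilon X(u)=X(A_\epsilon u)$ separates $V$ for small $\epsilon>0$. Thus some maximal minor of the evaluation matrix is a nonzero entire function of $u$. It is nonzero for almost every real $u$.

(ii) For $T\in\TT$, the functions $\widehat T_q(\xi)=T(e^{\xi\cdot x}\ee_q)$ are entire, with Taylor coefficients $T(x^\alpha\ee_q)/\alpha!$. They determine $T$, because polynomials are dense in $C^\infty(\R^d)$. If $k<\infty$, they have the form required in (i). Let
\[
V_q=\{\widehat T_q:T\in\TT,\ \widehat T_1=\cdots=\widehat T_{q-1}=0\},\qquad N_q=\dim V_q.
\]
Then $\sum_qN_q=N$. By (i), for almost every real $u$, each $X_q(u)$ separates $V_q$. If $T$ annihilates all the given functions, we find successively that $\widehat T_1=0,\ldots,\widehat T_m=0$, so $T=0$. \qed

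\section{Proofs for Sections \ref{S:main} and \ref{S:deep}}\label{S:B}

\subsection{Proof of Lemma \ref{L:emu}}

Replace each activation of $F$ by the $j$th term $c\,\sigma(b+\delta t)+c'$ of an approximating sequence. Absorb $b,\delta$ into the preceding affine map and $c,c'$ into the following one. The result is an NN of the form \eqref{E:NN} whose parameters depend smoothly on $w$. Composition is continuous in $C^\infty_{\rm loc}$, which gives the convergence. \qed

\subsection{Proof of Proposition \ref{P:transfer}}

Let $Q$ be a closed ball centered at the origin whose interior contains the supports of the constraints. Consider tuples of complex affine functions $z_{\ell,i}$ with $z_{\ell,i}(Q)\subset U$, and with $\nabla z_{\ell,i}\in S\otimes\C$ for $\ell\ge2$. These tuples form an open set that contains all real ones. It is connected, since the gradients can be shrunk to zero and $U$ is connected. Apply the constraints to the functions
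\begin{equation}\label{E:ridge}
x_a\sigma'(z_{1,i})\,\ee_{q_{1,i}},\qquad\sigma'(z_{\ell,i})\,\ee_{q_{\ell,i}},\qquad\sigma'(z_{\ell,i})\sigma(z_{\ell-1,i'})\,\ee_{q_{\ell,i}}\qquad(\ell\ge2).
\end{equation}
This gives a matrix with $N$ rows that depends holomorphically on the tuple.

Take $z_{\ell,i}=b_j+\delta_ju_{\ell,i}\cdot x$. By \eqref{E:exp} and \eqref{E:exp2}, each function in \eqref{E:exps} is the limit in $C^\infty(Q)$, as $j\to\infty$, of linear combinations of the functions \eqref{E:ridge}. So the matrix has rank $N$ for large $j$. By the identity theorem it has rank $N$ for some real tuple, which we now fix.

Define
\[
h_{1,i}=\sigma(z_{1,i}+w_{1,i}\cdot x),\qquad h_{\ell,i}=\sigma\Big(z_{\ell,i}+w_{\ell,i,0}+\sum_{i'\in[r_{\ell-1}]}w_{\ell,i,i'}h_{\ell-1,i'}\Big),\qquad F(x;w)=\sum_{\ell,i}h_{\ell,i}\,\ee_{q_{\ell,i}}.
\]
This is an NN as in Lemma \ref{L:emu}. Layer $\ell$ consists of the $r_\ell$ neurons $h_{\ell,i}$, of $v$ identity neurons holding the orthogonal projection of $x$ onto $S$, and of $m$ identity neurons holding the part of the sum $F$ that comes from earlier layers. Any other neurons get zero weights. At $w=0$, no $h_{\ell,i}$ is affected by the neurons $h_{\ell-1,i'}$, so the derivatives of $F$ with respect to $w$ are exactly the functions \eqref{E:ridge}. By Lemma \ref{L:emu}, the derivative of $\Phi\circ\theta_j$ at $0$ has rank $N$ for large $j$. By the chain rule, so does $D\Phi(\theta_j(0))$. \qed

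\subsection{Proof of Theorem \ref{T:pos}}

We use the following observation. Suppose that positive numbers $\gamma_i$ satisfy
\begin{equation}\label{E:alloc}
\sum_i\gamma_i\ge N_1+\cdots+N_m+(m-1)\max_i\gamma_i.
\end{equation}
Then they can be divided into $m$ groups such that the $q$th group has sum at least $N_q$. Indeed, fill the first $m-1$ groups in turn; each exceeds its target by less than $\max_i\gamma_i$.

Let $r_\ell=d_\ell-d-m=n_\ell+m-1$, and regard the $u_{\ell,i}$, $i\in[r_\ell]$, as free vectors. For $\ell\ge2$, the configuration $Y_\ell=\{u_{\ell-1,i'}:i'\in[r_{\ell-1}]\}$ is $n_{\ell-1}$-unisolvent. Attach the number $g(n_{\ell-1})$ to each pair $(\ell,i)$ with $\ell\ge2$. By \eqref{E:count}, these numbers satisfy \eqref{E:alloc} for the integers $N_q$ of Proposition \ref{P:lap}(ii). Let $q_{\ell,i}$ be the group assigned to $(\ell,i)$, choose the $q_{1,i}$ arbitrarily, and put
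\[
X_q=\bigcup_{\ell\ge2,\ q_{\ell,i}=q}(u_{\ell,i}+Y_\ell).
\]
Add these translates in order of increasing $\ell$. Then $u_{\ell,i}$ occurs neither in $Y_\ell$ nor in an earlier translate. By Theorem \ref{T:sum}, $X_q$ is $N_q$-unisolvent. Proposition \ref{P:lap}(ii) now provides real vectors to which Proposition \ref{P:transfer} applies, with $S=\R^d$. \qed

\subsection{Proof of Corollary \ref{C:marked}}

Choose $\xi\in\R^d$ such that the numbers $\xi\cdot x_j$ are distinct and, for each $j$, the highest nonzero homogeneous part of the symbol of $\mathcal A_j$ at $x_j$ does not vanish at $\xi$. The functionals $\varphi\mapsto T_j[\varphi(\xi\cdot x)]$ on $C^\infty(\R)$ are nonzero and supported at distinct points, so they are linearly independent. Restricting to $W^{(1)}=w\xi^\top$ gives an NN in the single variable $\xi\cdot x$. Theorem \ref{T:pos} applies to it with $d=m=1$ and $k<\infty$, where $n_\ell=g(n_\ell)=n-2$. So $D\Phi$ has rank $N$ at some point if $N\le(L-2)(n-2)^2$. \qed

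\subsection{Proof of Theorem \ref{T:crit}}

\emph{Step 1: the critical width.} At width $n$ we have $P=(L-2)n(n+1)+(d+1+m)n+m\le(L-2)(n+d+m)^2$. Positivity requires $P\ge N$, which gives the lower bound.

By Theorem \ref{T:pos}, width $\nu+d+2m-1$ suffices if $\nu g(\nu)\ge s^2$. Let $\eta=2ds^{-1/d}$. If $\eta\le1/2$, then $\nu=\lceil(1+\eta)s\rceil$ works, since $\nu g(\nu)\ge(1+\eta)^2(1-\eta)s^2\ge s^2$. Otherwise $s<(4d)^d$, and we use $g(\nu)\ge\nu/(d+1)$.

\emph{Step 2: regular zeros.} Suppose that $\Phi$ has a regular zero. By the implicit function theorem, every small $y$ is attained at a point where $D\Phi$ has rank $N$. Multiplying the output layer by $c>0$ multiplies $\Phi$ by $c$ and preserves the rank of $D\Phi$. So every $y$ is attained at such a point.

If $D\Phi(\theta_0)$ has rank $N$ at width $n$, then $f(\cdot\,;\theta)-f(\cdot\,;\theta_0)$ is an NN of width $2n$, and $\theta=\theta_0$ gives a regular zero. Hence $\nsol\le2\npos$. The inequality $\npos\le\nsol$ follows from analyticity.

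\emph{Step 3: a vanishing NN of full rank.} Suppose that Assumption \ref{A:act} holds in real form. Fix an integer $t\ge m$ with $\eta:=2dt^{-1/d}<1$, and take free vectors $p_{\ell,i}$ and $p'_{\ell,j}$ for $\ell\in[L-1]$ and $i,j\in[t]$. For $\ell\ge2$, let
\[
Y_\ell=\{p'_{\ell,j}+p_{\ell-1,i'}+p'_{\ell-1,j'}:j,i',j'\in[t]\}.
\]
By repeated use of Theorem \ref{T:sum}, the set $\{p_{\ell-1,i'}+p'_{\ell-1,j'}\}$ is $tg(t)$-unisolvent, and $Y_\ell$ is $tg(tg(t))$-unisolvent. Attach to each of the $(L-2)t$ translates $p_{\ell,i}+Y_\ell$ the number
\[
\gamma=g\big(tg(tg(t))\big)\ge(1-\eta)^3t^3.
\]
These numbers satisfy \eqref{E:alloc} provided that
\begin{equation}\label{E:t}
(t-m+1)(1-\eta)^3t^3\ge s^2.
\end{equation}
As in the proof of Theorem \ref{T:pos}, we then obtain indices $q_{\ell,i}\in[m]$ and real values of the free vectors such that no nonzero combination of the constraints annihilates all the functions
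\begin{equation}\label{E:four}
e^{\xi\cdot x}\,\ee_{q_{\ell,i}},\qquad\xi\in p_{\ell,i}+Y_\ell,\quad\ell\ge2,\quad i\in[t].
\end{equation}

Define $h_\ell=(h_{\ell,i,j})\in\R^{t^2}$ by
\[
h_{1,i,j}=e^{(p_{1,i}+p'_{1,j})\cdot x},\qquad h_{\ell,i,j}=\exp\big((p_{\ell,i}+p'_{\ell,j})\cdot x+w_{\ell,i,j}\cdot h_{\ell-1}\big)\quad(\ell\ge2).
\]
With $S_{\ell,q}=\sum_{i:\,q_{\ell,i}=q}e^{p_{\ell,i}\cdot x}$ and $S'_\ell=\sum_je^{p'_{\ell,j}\cdot x}$, put
\[
F(x;w)=\sum_{\ell=2}^{L-1}\Big(\sum_{i,j\in[t]}h_{\ell,i,j}\,\ee_{q_{\ell,i}}-\sum_{q\in[m]}S_{\ell,q}S'_\ell\,\ee_q\Big).
\]
Then $F(\cdot\,;0)=0$, and the derivatives of $F$ with respect to $w$ at $w=0$ are the functions \eqref{E:four}. So the map $\Phi_*(w)=(T_jF(\cdot\,;w))_j$ has a regular zero at $w=0$.

\emph{Step 4: realization.} As $\epsilon\to0$, the function $\epsilon^{-2}\sinh(\epsilon a)\sinh(\epsilon b)$ converges to $ab$ in $C^\infty_{\rm loc}$, and it is a linear combination of four exponentials of linear forms in $(a,b)$. Replace each product $S_{\ell,q}S'_\ell$ in $F$ in this way. The result is an NN with exponential and identity activations. Its layer $\ell$ has $t^2$ neurons for $h_\ell$, at most $2t$ for the terms of $S_{\ell+1,q}$ and $S'_{\ell+1}$, at most $4m$ for the products, $d$ for the input and $m$ for the partial sums.

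By Lemma \ref{L:emu} and a diagonal argument, at width $t^2+2t+d+5m$ there are smooth maps $\theta_j$ with $\Phi\circ\theta_j\to\Phi_*$ in $C^1$ near $0$. Restrict $w$ to a set of coordinates on which $J=D\Phi_*(0)$ is invertible. For large $j$, the map $w\mapsto w-J^{-1}\Phi(\theta_j(w))$ is a contraction of a small fixed ball, and its fixed point gives a regular zero of $\Phi$. By Step 2, $\nsol\le t^2+2t+d+5m$. Finally, \eqref{E:t} holds for some admissible $t=\sqrt s\,(1+O(s^{-1/(2d)}))$, with a constant depending only on $d$ and $m$. This gives $\nsol\le s+Cs^{1-1/(2d)}$. \qed

\subsection{Proof of Proposition \ref{P:cubic}}

Attach two functions of $x$ to each hidden neuron: its output, and the derivative of $f$ with respect to its preactivation. Call this collection $\mathcal F$. By the chain rule, each parameter derivative of $f$ is a product $\varphi\chi$, in which each factor belongs to $\mathcal F$ or is affine. Write $\varphi_r$ for the homogeneous Taylor term of degree $r$ at the origin. The cubic term of $\varphi\chi$ is
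\[
\varphi_0\chi_3+\varphi_1\chi_2+\varphi_2\chi_1+\varphi_3\chi_0.
\]
It lies in the span of the cubic forms $\psi_3$ and $x_a\psi_2$, with $\psi\in\mathcal F$ and $a\in[d]$. Hence $D\Phi$ has rank at most $(d+1)|\mathcal F|$. \qed

\subsection{Proof of Theorem \ref{T:dim}}

For the lower bound, take the largest $d$ with $\binom{d+2}3\le N$. Then $6N<(d+2)^3$. By Proposition \ref{P:cubic}, positivity at width $n$ requires
\[
(L-1)n\ge\frac{d(d+2)}{12}\ge\frac{(d+2)^2}{36}>\frac{(6N)^{2/3}}{36}>\frac{N^{2/3}}{11}.
\]

For the upper bound, let $\TT$ be the span of the constraints, let $\kappa=\lceil N^{1/3}\rceil$, and start from the space $V=\{\widehat T:T\in\TT\}$, where $\widehat T(\xi)=T(e^{\xi\cdot x})$. If the map $F\mapsto\nabla F(\xi)$ has rank at least $\kappa$ on $V$ for some $\xi\in\R^d$, record $\xi$ and replace $V$ by the kernel of this map. The process stops after $r\le N/\kappa\le N^{2/3}$ steps. Note that $\partial_a\widehat T(\xi)=T(x_ae^{\xi\cdot x})$.

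We claim that the final space $V$ is separated by a linear subspace $S\subset\R^d$ of some dimension $v\in[\kappa]$. We may assume $V\ne0$. Let $\mathbf F$ be the map on $\R^d$ whose components form a basis of $V$, and let $\xi_0$ be a point where $D\mathbf F$ has its maximal rank $\rho\le\kappa-1$. By the constant rank theorem, $\mathbf F$ maps a neighborhood of $\xi_0$ onto a $\rho$-dimensional manifold. Let $E$ be an affine $\rho$-plane through $\xi_0$ complementary to $\ker D\mathbf F(\xi_0)$. Then $\mathbf F(E)$ contains a neighborhood of $\mathbf F(\xi_0)$ in that manifold. So an element of $V$ that vanishes on $E$ vanishes near $\xi_0$, and hence identically. We take for $S$ the linear span of $E$, or any line if that span is zero.

Let $\nu=\lceil\sqrt{(\kappa+1)N}\rceil$. By Theorem \ref{T:sum} in dimension $v$, the sumset of two sets of $\nu$ free vectors in $S$ is $N$-unisolvent, because $\nu^2/(v+1)\ge N$. By Proposition \ref{P:lap}(i), it separates $V$ for suitable real vectors. Apply Proposition \ref{P:transfer}, placing the $r$ recorded points and the first set in layer $1$, placing the second set in layer $2$, and taking $r_\ell=0$ for $\ell\ge3$. If $T\in\TT$ annihilates the first family in \eqref{E:exps}, then $\widehat T\in V$. If it also annihilates the second, then $\widehat T=0$. Since $\kappa+1\le3N^{1/3}$, the required width is
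\[
r+\nu+v+1\le N^{2/3}+(\sqrt3\,N^{2/3}+1)+(N^{1/3}+1)+1\le7N^{2/3}.
\]
This proves the upper bound. \qed

\subsection{Proof of Corollary \ref{C:nonlinear}}

By Theorem \ref{T:pos}, $D\mathcal R(c)\circ D_\theta f$ has rank $N$ for some $\theta$. The function $c+\epsilon f(\cdot\,;\theta)$ is an NN of the same size, with parameters depending affinely on $\theta$, and
\[
\epsilon^{-1}D_\theta\big[\mathcal R(c+\epsilon f)\big]=D\mathcal R(c+\epsilon f)\circ D_\theta f\longrightarrow D\mathcal R(c)\circ D_\theta f\qquad(\epsilon\to0).
\]
So $D\Psi$ has rank $N$ at some point, and by analyticity everywhere outside a null set $Z$.

The second claim follows from a standard argument (cf.\ \cite{Lee}). Let $\mathcal L=\frac12|\Psi|^2$ and $G_\eta(\theta)=\theta-\eta\nabla\mathcal L(\theta)$. The polynomial $\eta\mapsto\det(I-\eta\nabla^2\mathcal L(0))$ has at most $P$ roots. For any other $\eta$, the analytic function $\det DG_\eta$ is not identically zero. Thus $G_\eta$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $G_\eta$ are null. The initializations from which some iterate lies in $Z$ form the set $\bigcup_{j\ge0}G_\eta^{-j}(Z)$, which is therefore null. \qed

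\end{document}
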